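# ON THE INFORMATION LOSS OF OPTIMAL AND HEURISTIC MICROAGGREGATION FOR RANDOM HIGH-DIMENSIONAL MICRODATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Microaggregation protects numerical microdata by replacing each record with the centroid of a group of at least $k$ records. Minimizing the resulting information loss is NP-hard, so statistical offices rely on heuristics such as MDAV. This paper determines what those heuristics give up on large random samples in high dimension. Let $k$ be fixed, let $n$ records be drawn independently from any density on $\mathbf R^d$ with a finite third moment, and let first $n$ and then $d$ tend to infinity. We find the exact leading term of the optimal loss. In this limit MDAV exceeds the optimum by the factor $(1-1/k)k^{1/(k-1)}$, which equals $2/\sqrt3$ for $k=3$ and is below $1.2$ for every $k$. Growing each group around its current centroid lowers the factor below $1.016$. A third greedy rule, polynomial for fixed $k$, has factor $1$. None of these factors depends on the density or on how the first record of each group is chosen. For standard Gaussian records with $d$ proportional to $\log n$, we also obtain explicit limits for all four losses.

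**Keywords:** Statistical disclosure control, Microaggregation, MDAV, Average-case analysis, Concentration of measure.

## 1 Introduction

A statistical office that publishes individual records must keep its respondents from being identified while distorting the data as little as it can. Microaggregation does this for numerical attributes. The records are divided into groups of at least $k$, where $k$ is a small security parameter, and only the group centroids are released.

Let $X$ be a set of $n$ records in $\mathbf R^d$. A *$k$-partition* of $X$ is a partition into groups of size at least $k$. A group $C$ with centroid $\bar x_C$ has loss $SSE(C)=\sum_{x\in C}|x-\bar x_C|^2$, and the optimal information loss is

$$S_{opt}=\min_{P}\sum_{C\in P}SSE(C), \tag{1}$$

where $P$ ranges over all $k$-partitions.

Oganian and Domingo-Ferrer [17] proved that problem (1) is NP-hard for $k=3$ and $d\ge2$. Thaeter and Reischuk [21] extended this to every $k\ge4$. The stated purpose of [17] was to justify the use of heuristics. A worst-case hardness theorem, however, does not tell the data protector how much information must be lost on sampled data, or how much more a given heuristic loses.

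The most common heuristics have the following form, which we call *seeded*. While at least $2k$ records remain, choose one of them as a *seed*, complete it to a group of size $k$, and remove that group. The records left at the end form the last group. Seeds may be chosen by any measurable rule, even one that inspects the whole data set. We consider three completion rules.

* **NN (nearest neighbours).** Add the $k-1$ remaining records nearest to the seed.
* **NC (nearest to the centroid).** Add, $k-1$ times in succession, the remaining record nearest to the centroid of the current group.
* **BC (best completion).** Add the $k-1$ remaining records that minimize the $SSE$ of the group.

The maximum distance method [6] and the standard MDAV algorithm [8] use rule NN. Rule NC is also known; see [13, 18]. Apart from seed selection, NN and NC take time $O(dn^2)$, and BC takes time $O(dn^2+n^k)$ for fixed $k$. Some implementations distribute the last few records differently. This alters a bounded number of groups and affects none of our results.

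### 1.1 Our contribution

Fix $k$, and let the records be independent with a common density $f$ that has a finite third moment. We show that, as first $n$ and then $d$ tend to infinity, the optimal loss and the losses of the three rules are each asymptotic to

$$a\cdot\frac{d}{2\pi e}\,n^{1-2/d}\int f^{1-2/d}.$$

With $H_k=1+\frac12+\dots+\frac1k$, the constants are

$$a_{NN}=\Big(1-\frac1k\Big)^2,\qquad a_{NC}=1-\frac{H_k}{k},\qquad a_{BC}=a_{opt}=\Big(1-\frac1k\Big)k^{-1/(k-1)}. \tag{2}$$

Up to the common factor $1-1/k$, these are the maximum, the arithmetic mean and the geometric mean of $\frac12,\frac23,\dots,\frac{k-1}k$. Table 1 shows the resulting ratios.

| $k$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| NN (MDAV) | 1 | 1.1547 | 1.1906 | 1.1963 | 1.1925 | 1.1624 |
| NC | 1 | 1.0104 | 1.0142 | 1.0156 | 1.0160 | 1.0147 |
| BC | 1 | 1 | 1 | 1 | 1 | 1 |

*Table 1: Limiting ratio of heuristic to optimal loss, rounded ($n\to\infty$, then $d\to\infty$).*

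We also let $n$ and $d$ grow together, with $d$ proportional to $\log n$, for standard Gaussian records. A constant fraction of the variance is then lost, and we compute this fraction for the optimum and for each rule. In that model, for $k\ge3$, an optimal partition puts almost no record in the same group as its nearest neighbour.

We know of no earlier determination, for any $k\ge3$, of the limiting optimal loss or of the limiting ratio of MDAV. The approximation algorithms of [7] and [14] apply to every input, with ratios $O(k^3)$ and $O(k^2)$. Column generation [11] bounds the optimum of a given instance. Aggarwal [1] showed that anonymization becomes costly in high dimension, and [4] bounds a different loss, that of the covariance matrix, for large groups.

The closest results come from geometric probability. Laws with this kind of dependence on $n$ and $f$ go back to [2]. The same integral bounds the error of quantization with cells of equal mass [19]. For spanning trees, matchings and tours the high-dimensional constants are known [3, 20], and our case $k=2$ is the squared-length analogue of the matching result in [3]. In those problems the bound given by nearest-neighbour distances is asymptotically attained. For $k\ge3$ it is not, because the distances inside a group constrain one another. This dependence is also absent from multi-index matching with independent costs [15].

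Two ideas in the proof are borrowed. Gram matrices of rare tuples of random vectors concentrate, as is used in lattice sieving [12]. A weak second-moment estimate can be strengthened by concentration of measure, as in Frieze [10]. We combine them into a statement about *every* large subset of the sample (Lemma 3). It therefore applies to the records that a heuristic leaves behind, although those records are no longer independent.

### 1.2 Plan of this paper

Section 2 collects notation and known facts. Section 3 states and proves the two theorems and draws their consequences. Section 4 concludes.

## 2 Background

Throughout, $k\ge2$ is fixed. For a matrix, $\|\cdot\|$ is the largest absolute value of an entry. The all-ones vector is $\mathbf 1$. Matrices named in a statement are fixed as $d$ grows.

**Definition 1.** The *Gram matrix* of a tuple $\tau=(x_1,\dots,x_j)\in(\mathbf R^d)^j$ is $\Gamma(\tau)=(\langle x_a,x_b\rangle/d)_{a,b}$. For a positive definite $j\times j$ matrix $\Sigma$, put

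$$\mathcal E(\Sigma,\varepsilon)=\{\tau:\ \operatorname{tr}\Sigma^{-1}\Gamma(\tau)\le j+\varepsilon\}.$$

Let $Q_\Sigma$ be the law of a tuple whose $d$ coordinate vectors $(x_{1i},\dots,x_{ji})$ are independent $N(0,\Sigma)$.

The density of $Q_\Sigma$ is $\varphi_\Sigma=((2\pi)^j\det\Sigma)^{-d/2}\exp(-\frac d2\operatorname{tr}\Sigma^{-1}\Gamma)$. Hence

$$1/\varphi_\Sigma\le\big((2\pi e)^j\det\Sigma\big)^{d/2}e^{\varepsilon d/2}\quad\text{on }\mathcal E(\Sigma,\varepsilon). \tag{3}$$

The loss of a $k$-tuple is a linear function of its Gram matrix:

$$SSE(\tau)/d=\operatorname{tr}\Gamma-\mathbf 1^T\Gamma\mathbf 1/k. \tag{4}$$

**Definition 2.** A random finite set $Y\subset\mathbf R^d$ has *intensity at most $\lambda$* if, for every $j$ and every Borel set $S\subset(\mathbf R^d)^j$, the expected number of ordered $j$-tuples of distinct points of $Y$ that lie in $S$ is at most $\lambda^j\operatorname{Vol}(S)$.

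Among $n$ independent records with density $f$, those that fall in a fixed region where $nf\le\lambda$ form such a set.

**Proposition 1 (Domingo-Ferrer/Mateo-Sanz [6]).** If the records are distinct, every group of an optimal $k$-partition has fewer than $2k$ records.

**Proposition 2 (Edwards/Cavalli-Sforza [9]).** For every group, $SSE(C)=|C|^{-1}\sum_{\{x,y\}\subset C}|x-y|^2$.

Averaging this identity over $k$-subsets shows that, if $|C|=j\ge k$ and every $k$-subset of $C$ has $SSE\ge t$, then

$$\frac{SSE(C)}{j}\ \ge\ \frac{j-1}{j}\cdot\frac{t}{k-1}\ \ge\ \frac tk. \tag{5}$$

**Proposition 3 (Cramér; see [5]).** For every positive definite $\Sigma$ and every $\eta>0$ there is $c>0$ such that $Q_\Sigma(\|\Gamma-\Sigma\|>\eta)\le e^{-cd}$ for all large $d$.

**Proposition 4 (Maurey [16]).** If $\gamma$ is the standard Gaussian measure on a Euclidean space and $F,F'$ are Borel sets, then $\gamma(F)\gamma(F')\le\exp(-\operatorname{dist}(F,F')^2/4)$.

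Rules NN and NC will be treated together. List the records of a group as $x_1,\dots,x_k$ in the order in which they are chosen. Then $x_{j+1}$ is the remaining record nearest to a *target* $c_j$, where $c_j=x_1$ for NN and $c_j=(x_1+\dots+x_j)/j$ for NC.

## 3 Main results

Let $S_{NN}$, $S_{NC}$ and $S_{BC}$ denote the total losses of seeded heuristics with the three rules.

**Theorem 1.** *Let the $n$ records be independent with density $f$ on $\mathbf R^d$, and put*

$$\Phi_n=\frac d{2\pi e}\,n^{1-2/d}\int f^{1-2/d}.$$

*For fixed $k\ge2$ and each $A\in\{opt,NN,NC,BC\}$, with $a_A$ as in (2),*

$$\lim_{d\to\infty}\ \sup\ \limsup_{n\to\infty}\ \mathbb E\left|\frac{S_A}{\Phi_n}-a_A\right|=0 .$$

*The supremum is over all seed rules and all densities $f$ on $\mathbf R^d$ with $\int|x|^3f(x)\,dx<\infty$.*

**Theorem 2.** *Fix $k\ge2$. Let the records be independent $N(0,I_d)$, and let $d\to\infty$ with $n^{-2/d}\to\theta\in(0,1)$. Put $\rho=\sqrt{1-\theta}$. For every seed rule, the relative loss $S_A/SSE(X)$ converges in probability to the following limit.*

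1. *For the optimum and for BC, the limit is the unique $L=L(\theta)\in(0,1-1/k)$ with*
$$L\,(1-L)^{1/(k-1)}=a_{opt}\,\theta .$$
2. *For NN, it is $1-\big[(1+(k-1)\rho)^2+(k-1)\theta\big]/k^2$.*
3. *For NC, it is $1-s_k/k^2$, where $s_1=1$ and $s_{j+1}=s_j+2\rho\sqrt{s_j}+1$.*

We first prove three lemmas on random point sets. Theorem 2 follows directly from them. Theorem 1 is then obtained by applying them in small balls.

### 3.1 Random point sets

**Lemma 1.** *For every positive definite $j\times j$ matrix $\Sigma$ and every $\eta>0$ there is $c>0$ such that, for all large $d$,*

$$\operatorname{Vol}\{\tau\in\mathcal E(\Sigma,c):\ \|\Gamma(\tau)-\Sigma\|>\eta\}\le\big((2\pi e)^j\det\Sigma\big)^{d/2}e^{-cd}.$$

**Proof:** Let $2c$ be the constant of Proposition 3 and apply (3) with $\varepsilon=c$. QED

Now fix $\theta\in(0,1)$, and put $\rho=\sqrt{1-\theta}$ and $\lambda_\theta=(2\pi e\theta)^{-d/2}$. Call a positive definite matrix $\Omega$ *admissible* if it has unit diagonal and every principal submatrix satisfies $\det\Omega_J\ge\theta^{|J|-1}$. We need two examples. The first is $\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$.

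For the second, note that $L^{k-1}(1-L)$ increases from $0$ to $a_{opt}^{k-1}$ on $[0,1-1/k]$. So $L=L(\theta)$ is well defined, and $L(\theta)/\theta\to a_{opt}$ as $\theta\to0$. Define the $k\times k$ matrix

$$\Sigma_*=(1-\rho_*)I+\rho_*\mathbf 1\mathbf 1^T,\qquad\text{where }\rho_*=1-\frac{kL}{k-1}\in(0,1).$$

Its eigenvalues are $kL/(k-1)$, with multiplicity $k-1$, and $k(1-L)$. Thus $\det\Sigma_*=\theta^{k-1}$. By (4), a tuple with Gram matrix $\Sigma_*$ has $SSE=kLd$. A principal submatrix of order $j$ has log-determinant

$$g(j)=(j-1)\ln(1-\rho_*)+\ln(1+(j-1)\rho_*).$$

The function $g$ is strictly concave, with $g(1)=0$ and $g(k)=(k-1)\ln\theta$. Hence $\Sigma_*$ is admissible. For $k\ge3$ we also get $g(2)>\ln\theta$, that is, $\rho_*<\rho$.

A *transversal* of several lists is a tuple with one entry from each list.

**Lemma 2.** *Let $\Omega$ be admissible of order $q\ge2$, and let $\eta>0$. There is $\varepsilon>0$ such that the following holds for all large $d$ and all $m\ge\theta^{-d/2}e^{-\varepsilon d}$. With probability at least $1/(8q)$, a system of $q$ lists of $m$ independent $N(0,I_d)$ vectors has at least $m/(8q)$ disjoint transversals with $\|\Gamma-\Omega\|\le\eta$.*

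**Proof:** Replace $\Omega$ by $(1-t)\Omega+tI$ for a small $t>0$, and halve $\eta$. Since $\ln\det$ is concave, we may then assume that, for some $\kappa>0$,

$$(\det\Omega_J)^{-1/2}\le\theta^{-(|J|-1)/2}e^{-3\kappa}\qquad\text{whenever }|J|\ge2 .$$

The likelihood ratio of $Q_{\Omega_J}$ with respect to independent standard vectors is

$$\Lambda_J=(\det\Omega_J)^{-d/2}\exp\Big(\tfrac d2\operatorname{tr}\big[(I-\Omega_J^{-1})\Gamma_J\big]\Big).$$

The trace vanishes at $\Gamma_J=\Omega_J$. Decrease $\eta$ so that it is at most $2\kappa$ whenever $\|\Gamma_J-\Omega_J\|\le\eta$, and put $\varepsilon=\kappa/q$. On that event, $\Lambda_J\le m^{|J|-1}e^{-\kappa d}$ for $|J|\ge2$. For $|J|=1$ we have $\Lambda_J=1$.

Give a transversal the weight $W=\Lambda_{\{1,\dots,q\}}$ if $\|\Gamma-\Omega\|\le\eta$, and $W=0$ otherwise. By Proposition 3, $1-o(1)\le\mathbb EW\le1$. Let $W_J$ be the conditional expectation of $W$ given the entries in positions $J$. Then $W_J\le\Lambda_J$, and $W_J=0$ unless $\|\Gamma_J-\Omega_J\|\le\eta$. Therefore $\mathbb EW_J^2\le1$ for $|J|=1$, and $\mathbb EW_J^2\le m^{|J|-1}e^{-\kappa d}$ for $|J|\ge2$.

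Given the vectors, mark each transversal independently with probability $W/(2qm^{q-1})\le1$. The expected number of marked transversals is $(1-o(1))m/(2q)$. For a nonempty proper subset $J$, the expected number of unordered marked pairs that agree exactly in positions $J$ is at most

$$\frac{m^{2q-|J|}}2\cdot\frac{\mathbb EW_J^2}{4q^2m^{2q-2}}=\frac{m^{2-|J|}\,\mathbb EW_J^2}{8q^2}.$$

The sum over $J$ is at most $m/(8q)+o(m)$. Delete one member of each such pair. The remaining transversals are disjoint, and their expected number is at least $m/(4q)$ for large $d$. Their number never exceeds $m$, so it is at least $m/(8q)$ with probability at least $1/(8q)$. QED

The next lemma allows the lists to be chosen after the sample has been seen.

**Lemma 3.** *Let $\Sigma$ be positive definite of order $j$ with $\det\Sigma=\theta^{j-1}$. Let $w\in\mathbf R^j$ be nonzero, put $v=w^T\Sigma w$, and let $\eta>0$. There is $\varepsilon\in(0,\frac14\ln\frac1\theta)$ such that the following holds for all large $d$, with $m=\lceil\theta^{-d/2}e^{-\varepsilon d}\rceil$.*

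*Let $Y$ have intensity at most $\lambda_\theta e^{\varepsilon d}$, and call a point $y$ short if $|y|^2\le(1+\varepsilon)d$. With probability at least $1-e^{-m}$, the following statements are true for all choices of pairwise distinct points of $Y$.*

*(a) Among any $m$ tuples in $\mathcal E(\Sigma,\varepsilon)$ and any $m$ short points, some tuple $(x_1,\dots,x_j)$ and some point $y$ satisfy*
$$\Big|y-\sum_iw_ix_i\Big|^2\le\big(\theta+(\sqrt v-\rho)^2+\eta\big)d .$$

*(b) Any $k$ lists of $m$ short points have a transversal with $SSE\le(kL(\theta)+\eta)d$.*

**Proof:** Let $\Omega$ be admissible of order $q\ge2$, let $b^T\Sigma b=1$, and let $0<\xi\le1$. A *configuration* consists of a list of $m$ tuples in $\mathcal E(\Sigma,\varepsilon)$ and $q-1$ lists of $m$ short points. Replacing each tuple by $\sum_ib_ix_i$ gives $q$ lists of vectors. Call the configuration *bad* if no transversal of these lists has $\|\Gamma-\Omega\|\le\xi$.

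We claim that, for every sufficiently small $\varepsilon$ and all large $d$, the set $Y$ contains a bad configuration with probability at most $e^{-2m}$. Both parts follow by taking $\xi$ small. For (a), take the first admissible example and $b=w/\sqrt v$, and note that $1+v-2\rho\sqrt v=\theta+(\sqrt v-\rho)^2$. For (b), use the claim with $j=1$, $\Sigma=(1)$, $b=1$ and $\Omega=\Sigma_*$.

Let $S$ be the set of bad configurations. It is invariant under reordering each list, so if $Y$ contains one element of $S$, it contains $(m!)^q$. The probability $p$ that this happens therefore satisfies

$$p\le(\lambda_\theta e^{\varepsilon d})^{m(j+q-1)}\operatorname{Vol}(S)/(m!)^q .$$

Let $Q$ be the law under which the tuples have law $Q_\Sigma$, the other points are standard Gaussian, and all entries of the lists are independent. Applying (3) to every entry gives

$$\operatorname{Vol}(S)\le\Big[(2\pi e)^{(j+q-1)d/2}\,\theta^{(j-1)d/2}\,e^{q\varepsilon d/2}\Big]^mQ(S).$$

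Now use $m!\ge(m/e)^m$ and $m\ge\theta^{-d/2}e^{-\varepsilon d}$. All powers of $2\pi e$ and of $\theta$ cancel, leaving

$$p\le\exp\big(qm+(j+3q)\varepsilon dm\big)\,Q(S). \tag{6}$$

Under $Q$, the $q$ lists of vectors form a standard Gaussian point of $\mathbf R^{qmd}$. In that space, let $F$ be the set of systems with at least $m/(8q)$ disjoint transversals satisfying $\|\Gamma-\Omega\|\le\xi/2$. Let $F'$ be the set of systems with no transversal satisfying $\|\Gamma-\Omega\|\le\xi$. Then $Q(S)\le\gamma(F')$, and Lemma 2 gives $\gamma(F)\ge1/(8q)$ when $\varepsilon$ is small.

The vectors in a transversal counted by $F$ have length at most $\sqrt{3d/2}$. Moving each by at most $\xi\sqrt d/10$ changes the Gram matrix by less than $\xi/2$. To pass from $F$ to $F'$, some vector in each of the disjoint transversals must therefore move farther than this. Hence $\operatorname{dist}(F,F')^2\ge\xi^2dm/(800q)$, and Proposition 4 gives

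$$Q(S)\le8q\exp\big(-\xi^2dm/(3200q)\big).$$

If $(j+3q)\varepsilon\le\xi^2/(6400q)$, then (6) yields $p\le e^{-2m}$ for all large $d$. QED

### 3.2 Proof of Theorem 2

We say that a property holds for *almost all* groups, or records, if the number of exceptions divided by $n$ tends to $0$ in probability. Since $\mathbb E\sum_{x\in X}\big||x|^2-d\big|\le n\sqrt{2d}$, any $o(n)$ groups of size less than $2k$ have total loss $o(nd)$ in probability. Also $SSE(X)/(nd)\to1$ in probability.

Let $Y$ be the set of records with $\big||x|^2/d-1\big|\le d^{-1/4}$. By Chebyshev's inequality, almost all records lie in $Y$, and hence so do almost all groups. Since $n=\theta^{-d/2}e^{o(d)}$, the set $Y$ has intensity at most $\lambda_\theta e^{o(d)}$. So Lemma 3 applies to $Y$, all points of $Y$ are short, and $m=o(n)$.

If $\Sigma$ has order $j$ and $\det\Sigma=\theta^{j-1}$, then for every $\eta>0$ Lemma 1 gives $c>0$ with

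$$\mathbb E\,\#\{j\text{-tuples of }Y\text{ in }\mathcal E(\Sigma,c)\text{ with }\|\Gamma-\Sigma\|>\eta\}\le\theta^{-d/2}e^{-cd+o(d)}=o(n). \tag{7}$$

*Lower bound on the optimum.* A $k$-tuple of $Y$ with $SSE=sd$ has $\operatorname{tr}\Gamma=k+o(1)$. By (4) and the eigenvalues of $\Sigma_*$,

$$\operatorname{tr}\Sigma_*^{-1}\Gamma=\frac{(k-1)s}{kL}+\frac{k-s}{k(1-L)}+o(1). \tag{8}$$

The main term increases with $s$ and equals $k$ at $s=kL$. A tuple with $s\le k(L-\eta)$ thus lies in $\mathcal E(\Sigma_*,o(1))$, while (4) keeps its Gram matrix away from $\Sigma_*$. By (7), the expected number of such tuples is $o(n)$. So almost all groups of an optimal partition contain none. By Proposition 1 and (5), $S_{opt}\ge(L-\eta-o(1))nd$ in probability, for every $\eta>0$.

*Rule BC.* Suppose that $km$ groups have their seed in $Y$ and have $SSE>(kL+\eta)d$. Divide these seeds, in chronological order, into $k$ lists of size $m$. Lemma 3(b) gives a transversal with $SSE\le(kL+\eta)d$. All its records were still available when its first record was chosen as a seed, which contradicts rule BC. Hence $S_{opt}\le S_{BC}\le(L+o(1))nd$ in probability. This proves part 1.

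*Rules NN and NC.* Let $G_1,\dots,G_k$ be independent standard normal numbers. Define

$$Z_1=G_1,\qquad Z_{j+1}=\rho\,T_j/\sqrt{v_j}+\sqrt\theta\,G_{j+1},$$

where $T_j$ is the target formed from $Z_1,\dots,Z_j$ and $v_j=\operatorname{Var}T_j$. Let $\Sigma_j$ be the covariance matrix of $(Z_1,\dots,Z_j)$. It has unit diagonal and determinant $\theta^{j-1}$. Writing $\Gamma_j=\Gamma(x_1,\dots,x_j)$, we have

$$\operatorname{tr}\Sigma_{j+1}^{-1}\Gamma_{j+1}=\operatorname{tr}\Sigma_j^{-1}\Gamma_j+\frac{|x_{j+1}-\rho c_j/\sqrt{v_j}|^2}{\theta d}. \tag{9}$$

We show by induction on $j$ that, for every $\eta>0$, almost all groups satisfy $\|\Gamma_j-\Sigma_j\|\le\eta$. For $j=1$ this follows from the definition of $Y$.

Assume it for some $j<k$. Fix $\eta$, and take $\varepsilon$ from Lemma 3, with $\Sigma=\Sigma_j$ and with $w$ the weights of the target. Almost all groups lie in $Y$ and have $(x_1,\dots,x_j)\in\mathcal E(\Sigma_j,\varepsilon)$. With probability tending to $1$, fewer than $2m$ of these violate

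$$|x_{j+1}-c_j|^2\le(1+v_j-2\rho\sqrt{v_j}+\eta)d. \tag{10}$$

Indeed, given $2m$ violating groups, apply Lemma 3(a) to the initial $j$-tuples of the earliest $m$ and to the seeds of the other $m$. It yields an available record nearer to a target than the record that was chosen.

For almost all groups, $|x_{j+1}|^2/d$ and $|c_j|^2/d$ are within $\eta$ of $1$ and $v_j$. So (10) gives $\langle x_{j+1},c_j\rangle/d\ge\rho\sqrt{v_j}-O(\eta)$. The last term of (9) is then at most $(1-\rho^2)/\theta+O(\eta)=1+O(\eta)$. As $\eta$ is arbitrary, for every $c>0$ almost all groups have $(x_1,\dots,x_{j+1})\in\mathcal E(\Sigma_{j+1},c)$. Now (7) completes the induction.

By (4), the relative loss tends to $1-\operatorname{Var}(Z_1+\dots+Z_k)/k^2$. For NN the sum is $(1+(k-1)\rho)G_1+\sqrt\theta\,(G_2+\dots+G_k)$, which gives part 2. For NC the variances $s_j$ of the partial sums satisfy $s_{j+1}=(\sqrt{s_j}+\rho)^2+\theta$, which gives part 3. QED

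### 3.3 Proof of Theorem 1

A few groups of very large diameter could now dominate the loss. The following deterministic lemma rules this out.

**Lemma 4.** *Let $d\ge3$, and consider any of the three rules. Suppose that the seeds of $M$ groups lie in a set that, for every $s\le s_0$, can be covered by at most $V/s^d$ cubes of side $s$. After at most $kV/s_0^d$ of these groups are discarded, the others have diameter at most $2^{k+1}s_0\sqrt d$ and total loss at most*

$$3k^24^k\,d\,V^{2/d}M^{1-2/d}.$$

**Proof:** Define the *reach* $r$ of a group as the distance from its seed to the $(k-1)$-th nearest other record available when the seed is chosen.

Every member of the group is within $2^kr$ of the seed. For NN this is clear. For NC, let $R_j=\max_{i\le j}|x_i-x_1|$. At step $j$ some record within $r$ of the seed is still available, so $|x_{j+1}-c_j|\le r+R_j$ and $R_{j+1}\le r+2R_j$. For BC, every member $x$ satisfies $|x-x_1|^2\le2\,SSE\le2(k-1)r^2$. In all cases, $SSE\le k4^kr^2$.

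A set of diameter $t$ contains at most $k-1$ seeds of groups with reach greater than $t$. Otherwise the earliest of them would have had $k-1$ available records within distance $t$. So, for $t\le s_0\sqrt d$, at most $kV(\sqrt d/t)^d$ of our groups have reach greater than $t$.

Discard the groups with reach greater than $s_0\sqrt d$. The $i$-th largest remaining reach satisfies $r_i^2\le kd\,(V/i)^{2/d}$. Finally, $\sum_{i\le M}i^{-2/d}\le3M^{1-2/d}$. QED

For a cube of side $a$ we can take $s_0=a$ and $V=(2a)^d$. For a compact set $D$ of positive volume we can take $V=2\operatorname{Vol}D$ and any sufficiently small $s_0$, because the volume of the $t$-neighbourhood of $D$ tends to $\operatorname{Vol}D$ as $t\to0$.

Call such a compact set *flat* if $h/2\le f\le h$ on $D$ for some $h>0$. Put

$$n_D=n\int_Df,\qquad \ell_D=\frac d{2\pi e}(nh)^{-2/d},$$

and note that $nh\operatorname{Vol}D\le2n_D$. Call a class of groups or tuples in $D$ *rare* if their number $M$ satisfies $\limsup_n\mathbb EM/n_D\le\delta_d$ for all large $d$, where $\delta_d\to0$ does not depend on $f$, $D$ or the seed rule.

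**Lemma 5.** *Let $D$ be flat and let $0<\eta<1$.*

*(i) The $k$-subsets of $X\cap D$ with $SSE\le(1-\eta)ka_{opt}\ell_D$ are rare.*

*(ii) For each of the three rules $A$, the groups contained in $D$ with $|SSE-ka_A\ell_D|>\eta\ell_D$ are rare.*

**Proof:** Both statements are invariant under rescaling the records.

*Step 1: counting tuples.* Rescale so that $\ell_D=d$, that is, $nh=(2\pi e)^{-d/2}$. For a $k$-tuple, define its *steps* $u_j=x_{j+1}-c_j$, for $1\le j<k$, using either kind of target. The map $(x_1,\dots,x_k)\mapsto(x_1,u)$ preserves volume. Let $\Sigma$ be positive definite of order $k-1$ with determinant $1$, and let $\xi>0$. Lemma 1 gives $c>0$ with

$$\mathbb E\,\#\{k\text{-tuples of }X\cap D:\ u\in\mathcal E(\Sigma,c),\ \|\Gamma(u)-\Sigma\|>\xi\}\le nh\operatorname{Vol}(D)\,e^{-cd}\le2n_De^{-cd}. \tag{11}$$

For (i), take $u_j=x_{j+1}-x_1$ and $\Sigma=k^{-1/(k-1)}(I+\mathbf 1\mathbf 1^T)$. This matrix has determinant $1$ and inverse $k^{1/(k-1)}(I-\mathbf 1\mathbf 1^T/k)$. Since $SSE=\sum|u_j|^2-|\sum u_j|^2/k$, we have

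$$\operatorname{tr}\Sigma^{-1}\Gamma(u)=k^{1/(k-1)}SSE/d .$$

For the subsets in (i), this trace is at most $(1-\eta)(k-1)$. So $u\in\mathcal E(\Sigma,0)$, and $\Gamma(u)$ is bounded away from $\Sigma$. Thus (11) proves (i).

*Step 2: averaging over balls.* Fix $\theta\in(0,1)$ and rescale so that $\ell_D=\theta d$, that is, $nh=\lambda_\theta$. For every fixed $z$, Lemma 3 applies to $(X\cap D)-z$. Let $\varepsilon$ and $m$ be as in that lemma, and let $B_z$ be the ball of radius $\sqrt d$ about $z$.

Consider a class of groups in $D$ such that, for each $z$, with probability at least $1-e^{-m}$ fewer than $km$ of their seeds lie in $B_z$. We claim that this class is rare.

By Stirling's formula, $\mu:=\lambda_\theta\operatorname{Vol}B_z=\theta^{-d/2}e^{o(d)}$. The number of records in $D\cap B_z$ has second moment at most $(1+\mu)^2$. By the Cauchy–Schwarz inequality and $m\ge\theta^{-d/4}$, the expected number of seeds of the class in $B_z$ is at most $km+(1+\mu)e^{-m/2}\le2km$ for large $d$.

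Integrate over all $z$ within distance $\sqrt d$ of $D$. In the original units this distance tends to $0$ as $n\to\infty$, so the domain has volume at most $2\operatorname{Vol}D$ for large $n$. Each seed contributes $\operatorname{Vol}B_z$ to the integral. Therefore

$$\mathbb EM\le\frac{4km\operatorname{Vol}D}{\operatorname{Vol}B_z}\le\frac{8km}{\mu}\,n_D=e^{-\varepsilon d+o(d)}n_D,$$

which proves the claim.

*Step 3: rule BC.* Choose $\theta$ so that $L(\theta)/\theta\le a_{opt}+\eta/(2k)$, and apply Lemma 3(b) with accuracy $\theta\eta/2$. On the event of that lemma, any $k$ disjoint lists of $m$ records in $D\cap B_z$ have a transversal with $SSE\le(ka_{opt}+\eta)\ell_D$. Ordering the seeds chronologically as in Section 3.2, we see that fewer than $km$ groups in $D$ with a larger loss have their seed in $B_z$. By Step 2 these groups are rare. Groups with too small a loss are rare by (i).

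*Step 4: rules NN and NC.* We show by induction on $j$ that, for every $\eta\in(0,1)$, the groups in $D$ with $|u_j|^2>(1+\eta)\ell_D$ are rare. Assume this for all smaller indices, and take $\theta=\eta/(2k^2)$.

Let $\Sigma$ be the covariance matrix of $(Z_1,\dots,Z_j)$, where now

$$Z_1=G_1,\qquad Z_{i+1}=T_i+\sqrt\theta\,G_{i+1},$$

and $T_i$ is again the target formed from $Z_1,\dots,Z_i$. Then $\det\Sigma=\theta^{j-1}$. The target $T_j$ equals $G_1$ plus a combination of $\sqrt\theta G_2,\dots,\sqrt\theta G_j$ with coefficients in $[0,1]$. So $v=\operatorname{Var}T_j$ lies in $[1,1+k\theta]$, and $0\le\sqrt v-\rho\le k\theta$. Apply Lemma 3(a) with accuracy $\theta\eta/2$. The bound it gives is at most

$$(\theta+k^2\theta^2+\theta\eta/2)\,d=(1+\eta)\ell_D .$$

With $\varepsilon$ from that lemma, consider the groups in $D$ that have $|u_j|^2>(1+\eta)\ell_D$ but $|u_i|^2\le(1+\varepsilon/k)\ell_D$ for all $i<j$. If such a group has its seed in $B_z$, then

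$$\operatorname{tr}\Sigma^{-1}\Gamma(x_1-z,\dots,x_j-z)=\frac{|x_1-z|^2}d+\sum_{i<j}\frac{|u_i|^2}{\theta d}\le j+\varepsilon .$$

If $2m$ such groups had their seed in $B_z$, the initial $j$-tuples of the earliest $m$ and the seeds of the other $m$ would contradict Lemma 3(a). By Step 2 this class is rare. The groups with a longer earlier step are rare by the induction hypothesis, so the induction is complete.

Return to the scale $\ell_D=d$. For every $c>0$, we now have $u\in\mathcal E(I,c)$ apart from rare groups. By (11), for every $\xi>0$ we have $\|\Gamma(u)-I\|\le\xi$ apart from rare groups. The loss of a group is

$$\sum_j|u_j|^2-\frac1k\Big|\sum_ju_j\Big|^2\ \text{ for NN},\qquad\sum_j\frac j{j+1}|u_j|^2\ \text{ for NC}.$$

At $\Gamma(u)=I$ these equal $ka_{NN}d$ and $ka_{NC}d$. This proves (ii). QED

We now complete the proof of Theorem 1. Fix $\eta\in(0,1)$, a large $d\ge13$, a density $f$ and a seed rule. Let $\delta_d\le1$ be a bound valid for the rare classes of Lemma 5.

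*Tails.* Let $U_0=[-1,1]^d$ and $U_i=2^iU_0\setminus2^{i-1}U_0$ for $i\ge1$. The moment assumption gives $p_i:=\int_{U_i}f=O(8^{-i})$, so

$$\sum_i4^ip_i^{1-2/d}<\infty. \tag{12}$$

By Hölder's inequality on each $U_i$, it follows that $\int f^{1-2/d}<\infty$. Give each record the *weight*

$$\ell(x)=\frac d{2\pi e}\big(nf(x)\big)^{-2/d},$$

and let $\ell(C)=\sum_{x\in C}\ell(x)$. Then $\mathbb E\,\ell(X)=\Phi_n$, and $\ell(X)/\Phi_n\to1$ in $L^1$ by the law of large numbers.

Let $R=1+\max_{x\in X}|x|$. Every group has loss at most $2kR^2$, and $\mathbb ER^{5/2}=O(n^{5/6})=o(\Phi_n)$. So any $O(1+\ln R)$ groups have expected total loss $o(\Phi_n)$. This covers the last group and all groups discarded when Lemma 4 is used below.

*Stray groups.* Let $\beta>0$. By inner regularity, applied to the sets $\{2^{i-1}<f\le2^i\}$ for $i\in\mathbf Z$, there is a finite family $\mathcal D$ of disjoint flat sets with total probability at least $1-\beta$. Call a quantity *negligible* if the upper limit of its expectation divided by $\Phi_n$, as $n\to\infty$, tends to $0$ with $\beta$.

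Call a group of the heuristic *stray* if it is the last group or is not contained in a single member of $\mathcal D$. On average at most $\beta n$ groups contain a record outside $\bigcup\mathcal D$. The members of $\mathcal D$ are at positive distance from one another, so by Lemma 4 there are only $O(1)$ other stray groups.

Apply Lemma 4 to the stray groups with seed in $U_i$, for each of the $O(1+\ln R)$ occupied sets $U_i$. By Jensen's inequality, for large $n$ their expected total loss is at most

$$o(\Phi_n)+K_{k,d}\,n^{1-2/d}\sum_i4^i\min(2\beta,p_i)^{1-2/d},$$

where $K_{k,d}$ depends only on $k$ and $d$. This is negligible by (12) and dominated convergence.

Their total weight is also negligible. Indeed, any random set of records of expected size $O(\beta n)$ has expected weight at most

$$\frac d{2\pi e}\,n^{1-2/d}\Big(O(\beta T)+\int_{f^{-2/d}>T}f^{1-2/d}\Big) \tag{13}$$

for every $T>0$, and we can take $T=\beta^{-1/2}$.

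*Groups inside a flat set.* For $D\in\mathcal D$ we have $\ell_D\le\ell(x)\le2^{2/d}\ell_D$ on $D$. In particular, $\sum_Dn_D\ell_D\le\Phi_n$. A non-stray group $C\subset D$ outside the rare class of Lemma 5(ii) satisfies

$$|SSE(C)-a_A\ell(C)|\le(\eta+2^{2/d}-1)\,\ell(C).$$

The $M$ non-stray groups of the rare class have weight at most $2kM\ell_D$. To bound their loss, apply Lemma 4 with $V=2\operatorname{Vol}D\le4n_D/(nh)$. Apart from $O(1)$ groups, the loss is at most $K\ell_Dn_D^{2/d}M^{1-2/d}$, where $K$ depends only on $k$.

Take expectations, use Jensen's inequality, and sum over $D$. Letting $n\to\infty$ and then $\beta\to0$, we obtain

$$\limsup_{n\to\infty}\mathbb E\left|\frac{S_A}{\Phi_n}-a_A\right|\le\eta+(2^{2/d}-1)+2k\delta_d+K\delta_d^{1-2/d}.$$

The right side does not depend on $f$ or on the seed rule, and it tends to $\eta$ as $d\to\infty$. Since $\eta$ is arbitrary, the theorem holds for the three heuristics.

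*The optimum.* Since $S_{opt}\le S_{BC}$, only a lower bound is needed. Consider the following inequality for a group $C$ of an optimal partition:

$$SSE(C)\ge(1-\eta)\,2^{-2/d}a_{opt}\,\ell(C). \tag{14}$$

If $C$ lies in one member of $\mathcal D$ and contains none of the subsets of Lemma 5(i), then (14) follows from (5). If $C\subset\bigcup\mathcal D$ meets two members, then (14) holds for large $n$, because $SSE(C)$ is bounded away from $0$ while $\ell(C)\to0$ uniformly.

Every other group has fewer than $2k$ records and contains either a record outside $\bigcup\mathcal D$ or a subset of Lemma 5(i). Groups of the first kind have negligible total weight by (13). Groups of the second kind have expected total weight at most $(4k\delta_d+o(1))\Phi_n$. Summing (14) over all remaining groups and taking the same limits as above proves the theorem for $S_{opt}$. QED

### 3.4 Consequences

**Corollary 1.** *In the setting of Theorem 1, as $n\to\infty$ and then $d\to\infty$, the ratios $S_{NN}/S_{opt}$, $S_{NC}/S_{opt}$ and $S_{BC}/S_{opt}$ converge in probability to*

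$$\alpha_{NN}=\frac{k-1}k\,k^{1/(k-1)},\qquad\alpha_{NC}=\frac{k-H_k}{k-1}\,k^{1/(k-1)},\qquad1,$$

*respectively. For every $k\ge3$ we have $1<\alpha_{NC}<1.016$ and $\alpha_{NC}<\alpha_{NN}<1.197$.*

**Proof:** Convergence follows from Theorem 1 and Markov's inequality. Comparing the geometric mean, the arithmetic mean and the maximum of $\frac12,\dots,\frac{k-1}k$ gives $1<\alpha_{NC}<\alpha_{NN}$.

The derivative of $\ln\alpha_{NN}$ with respect to $k$ is $(2-2/k-\ln k)/(k-1)^2$, which is negative for $k\ge5$. By Table 1, the maximum is attained at $k=5$.

Since $H_k-\ln k>0.577$,

$$\ln\alpha_{NC}\le\frac{1+\ln k-H_k}{k-1}<\frac{0.423}{k-1},$$

and this is less than $\ln1.016$ for $k\ge28$. For $k\le27$, direct evaluation gives the maximum $0.71\cdot6^{1/5}=1.01598\ldots$ at $k=6$. QED

**Corollary 2.** *In the setting of Theorem 2, for every $\eta>0$, almost all groups of an optimal partition have exactly $k$ records and all their pairwise squared distances lie within $\eta d$ of $2(1-\rho_*)d$. If $k\ge3$, almost all records are separated from their nearest neighbour.*

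**Proof:** By Section 3.2, for every $\xi>0$ almost all groups lose at least $(L-\xi)d$ per record, while the average loss per record is $(L+o(1))d$. So for every $\xi>0$ almost all groups lose at most $(L+\xi)d$ per record.

For a group with more than $k$ records, (5) improves the lower bound by a factor of at least $k^2/(k^2-1)$. Hence almost all groups have size $k$. By (8) and (7), almost all have a Gram matrix arbitrarily close to $\Sigma_*$, which gives the distances.

By Lemma 3(a) with $j=1$ and $w=1$, almost all records have another record within squared distance $(2(1-\rho)+\xi)d$. For $k\ge3$ we have $\rho>\rho_*$, so for small $\xi$ that record is nearer than every other member of the group. QED

## 4 Conclusions

For fixed $k$ and large independent samples from a density with a finite third moment, the cost of using a heuristic has an exact limit in high dimension. MDAV loses about 15.5% more than the optimum for $k=3$, and less than 20% more for every $k$. In this limit nothing is gained by a better choice of seeds, and groups of variable size are not needed to reach the optimum. The completion rule accounts for the whole gap. Following the centroid reduces the excess to less than 1.6% in quadratic time, and best completion removes it.

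These statements are asymptotic. We have given no rate of convergence in $d$, so they do not provide numerical guarantees for a particular data set, and they leave the worst-case hardness of [17] untouched. It remains open to find the constants in small dimensions, and to extend Theorem 2 to correlated or non-Gaussian attributes.
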